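# Fewer Experiments than Outcome Levels: Sharp Trial Counts for Identifying the Joint Distribution of Potential Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Mao (2025) identify the joint distribution of potential outcomes from randomized trials that share one transition law from the untreated to the treated outcome. Their rank condition needs at least $k$ trials for an outcome with $k$ levels. We show that in the same model the required number of trials is governed by the number $s$ of untreated values that can lead to a given treated value. If the control distributions form a Chebyshev system, $2s$ trials suffice for any $k$ and also for continuous outcomes, and this number cannot be lowered. The general form of this result contains the theorem of Wu and Mao. If the trials differ in uniformly random directions, identification of sparse transitions has a sharp threshold at $c_s\log k$ trials, where
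$$c_s=\frac{2}{(s+1)\log(s+1)-2s\log s+(s-1)\log(s-1)}.$$
In both results the transition law is unique among all transition laws, sparse or not, so sparsity is not an additional untestable assumption. For categorical outcomes, constrained least squares is root-$n$ consistent whenever identification holds.

**Keywords:** Causal Inference, Chebyshev System, Data Fusion, Phase Transition

## 1. Introduction

Whether a treatment harms some patients, and whether it caused an observed recovery, are questions about two potential outcomes of the same person. A randomized trial reveals only their marginal distributions, so such quantities are usually bounded rather than identified (Tian and Pearl, 2000).

Wu and Mao (2025) showed that several trials can supply the missing information. They assume that the law of the treated outcome given the untreated outcome is common to all trials. Their main result (Theorems 1 and 2) identifies the joint distribution when the $m\times k$ matrix of control probabilities has rank $k$. This requires as many trials as outcome levels, which excludes finely graded scales and continuous outcomes.

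In this article, we keep their assumptions and weaken the rank condition. We make three contributions. First, for ordered outcomes, we replace $k$ by an index of the support of the transition law (Theorem 1). The index is at most $\min(k,2s)$, and the result covers continuous outcomes. Second, when the control distributions have no order structure and vary in random directions, we determine the threshold number of trials, including its constant (Theorem 2). For $s=2$ it is about $3.82\log k$. Third, we show that constrained least squares estimates the joint distribution without knowledge of its support (Theorem 3).

Several lines of work are close to ours. Shahn and Madigan (2025) replace trials by covariate strata and retain the rank condition. Mascherpa et al. (2025) study the same equations for Markov chains observed in aggregate. They give a null-space criterion for uniqueness, but their explicit sufficient condition again needs $m\ge k$. Koch and Imai (2026) characterize identification from one study when the support of the joint distribution is known. Schur et al. (2026) identify an $s$-sparse instrumental variable coefficient as the sparsest solution of its moment equations, which needs at least $2s$ instruments. The last two approaches restrict the competing distributions, whereas we do not. Transition laws matching several pairs of marginals are also studied as simultaneous transports by Wang and Zhang (2022).

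The idea that nonnegativity alone can make a sparse solution unique comes from moment theory (Karlin and Studden, 1966) and compressed sensing (Donoho and Tanner, 2005, 2009). Applied to one treated level at a time, it gives $2s+1$ equations for Chebyshev systems and order $s\log k$ equations for random ones. We also use the fact that transition probabilities sum to one, which couples the treated levels. The coupling is essential to the sharp counts: for $s=2$, separate recovery of the levels still fails at $6.9\log k$ trials (Proposition 2).

Section 2 gives the setup, Section 3 the identification results, and Section 4 the estimator. Section 5 concludes. Proofs are in the Supplementary Material.

## 2. Setup

Let $G\in\{1,\dots,m\}$ indicate the trial and $A\in\{0,1\}$ the treatment. The potential outcomes $Y^0,Y^1$ take values in a Borel set $\mathcal Y\subseteq\mathbb R$, and we observe $(G,A,Y^A)$. Write $P_g$ and $Q_g$ for the laws of $Y^0$ and $Y^1$ given $G=g$. The targets are the laws of $(Y^0,Y^1)$ given $G=g$.

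For a categorical outcome, $\mathcal Y=\{1,\dots,k\}$, and $P,Q$ denote the $m\times k$ matrices with rows $P_g,Q_g$. We suppose that $P$ has no zero column. Logarithms are natural.

## 3. Nonparametric Identification

### 3.1. Basic Assumptions

Both assumptions are those of Wu and Mao (2025).

**Assumption 1 (Randomization).** For every $g$, $A\perp\!\!\!\perp(Y^0,Y^1)\mid G=g$ and $0<\mathbb P(A=1\mid G=g)<1$.

**Assumption 2 (Common transition law).** $Y^1\perp\!\!\!\perp G\mid Y^0$.

Assumption 1 identifies $P_g$ and $Q_g$. Under Assumption 2, the kernel $K(x,\cdot)=\mathbb P(Y^1\in\cdot\mid Y^0=x)$ satisfies
$$Q_g=P_gK,\qquad g=1,\dots,m. \tag{1}$$
Call a Markov kernel $K'$ *compatible* if it solves (1). Every compatible kernel generates the observed distribution under both assumptions. The joint distributions are therefore *identified* if
$$P_g(dx)K'(x,dy)=P_g(dx)K(x,dy)$$
for every $g$ and every compatible $K'$. No other restriction on $K'$ is imposed anywhere below.

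For a categorical outcome, let $S_j=\{i:K_{ij}>0\}$ be the set of untreated levels that can lead to the treated level $j$. We start from an elementary criterion; compare Mascherpa et al. (2025, Proposition 2).

**Lemma 1.** *Under Assumptions 1–2, the joint distributions of a categorical outcome are identified if and only if $D=0$ is the only $k\times k$ matrix with*
$$PD=0,\qquad D\mathbf 1=0,\qquad D_{ij}\ge0\ \text{ for } i\notin S_j. \tag{2}$$
*In that case, $\sum_j|S_j|\le k+(k-1)\operatorname{rank}(P)$.*

Thus rank $k$ is necessary when every transition has positive probability. More generally, identification from $m$ trials forces the average of $|S_j|$ to be at most $m+1$. Sparse transitions are the only ones that few trials can identify.

### 3.2. Identifiability for Ordered and Continuous Outcomes

For $S\subseteq\mathcal Y$, let $\operatorname{ind}(S)$ be the supremum of the lengths of sequences $x_1>x_2>\cdots>x_\ell$ in $\mathcal Y$ whose odd terms $x_1,x_3,\dots$ all belong to $S$. This is a variant of the index used in moment theory. It satisfies
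$$|S|\le\operatorname{ind}(S)\le\min(2|S|,|\mathcal Y|).$$

Call functions $f_1,\dots,f_r$ a *Chebyshev system* if $\det\{f_g(x_a)\}_{g,a\le r}$ has the same nonzero sign for all $x_1>\cdots>x_r$ in $\mathcal Y$. Fix a positive integer $r\le\min(m,|\mathcal Y|)$.

**Condition 1 (Ordered variation).** The $P_g$ have densities $f_g$ with respect to a $\sigma$-finite measure $\lambda$. After relabeling the trials:

(i) $f_1,\dots,f_r$ form a Chebyshev system;

(ii) so do $h,f_1,\dots,f_r$, for some $\lambda$-integrable function $h$.

**Condition 2 (Support index).** The pair $(Y^0,Y^1)$ lies almost surely in a Borel set $S$ whose sections $S_y=\{x:(x,y)\in S\}$ satisfy $\operatorname{ind}(S_y)\le r$.

Condition 1 concerns only the control arms. For a categorical outcome, (ii) follows from (i). Indeed, take $h(x)=M^x$ with $M$ large and expand the determinant along the row of $h$; the term containing $M^{x_1}$ dominates. For positive densities and $r=2$, (i) says that the likelihood ratio is strictly monotone.

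Condition 1 holds for every $2\le r\le\min(m,|\mathcal Y|)$ when $f_g(x)\propto e^{\theta_gx}$ with distinct $\theta_g$. This includes binomial, Poisson and common-variance normal controls. To see it, take $h(x)=e^{\theta x}$ for a new value $\theta$ between $\theta_1$ and $\theta_2$, and recall that distinct exponentials form a Chebyshev system (Karlin and Studden, 1966).

**Theorem 1 (Ordered outcome).** *Under Assumptions 1–2 and Conditions 1–2, the joint distribution of $(Y^0,Y^1)$ is identified in every trial.*

Take $r=k$ for a categorical outcome. Condition 1 then says exactly that $P$ has rank $k$, and Condition 2 always holds. Hence Theorem 1 contains Theorems 1 and 2 of Wu and Mao (2025).

The theorem can be applied to any compatible kernel in place of $K$. If one compatible kernel satisfies Condition 2, it is therefore the true one. Given the other hypotheses, Condition 2 is thus a property of the observed distributions, as the rank condition is.

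**Example 1 (Ordinal scale).** Suppose that $-a\le Y^1-Y^0\le b$ on a scale with $k$ levels. Each $S_j$ lies in $w=a+b+1$ consecutive levels, so its index is at most $2\lceil w/2\rceil$. If treatment moves each patient at most one level in either direction, four trials satisfying Condition 1 identify the joint distribution, however large $k$ is. In particular, they identify the benefit and harm rates. The support may have $3k-2$ cells, while identification from a known support in one study allows at most $2k-1$ (Koch and Imai, 2026, Corollary 1).

**Example 2 (Continuous outcome with latent response types).** Suppose that $Y^1=\phi_T(Y^0)$, where $T\in\{1,\dots,s\}$ is unobserved and $T\perp\!\!\!\perp G\mid Y^0$. The $\phi_t$ are unknown injective Borel functions, and the type probabilities may depend arbitrarily on $Y^0$. Then $|S_y|\le s$. Consequently, $2s$ trials with normal controls, a common variance and distinct means identify the joint distribution. The response curves may cross and need not be monotone or continuous. The case $s=1$ is closely related to the classical equivalence of experiments (Blackwell, 1953).

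No choice of control distributions improves these counts.

**Proposition 1 (Sharpness).** *Let the outcome be categorical and let $P$ be arbitrary.*

*(a) If $m<r\le k$, some $K$ satisfying Condition 2 is not identified.*

*(b) If $s\ge2$ and $m<2s<k$, there are two different transition matrices, both with $\max_j|S_j|\le s$, that give the same $Q$.*

### 3.3. A Sharp Threshold for Unordered Outcomes

We next consider a categorical outcome whose control distributions have no order structure. Each untreated level tilts trial membership in its own random direction.

**Condition 3 (Random variation).** Every untreated level has positive probability, and
$$\big(\mathbb P(G=g\mid Y^0=i)\big)_{g\le m}=w+Hz_i,\qquad i=1,\dots,k.$$
The $z_i$ are independent and uniform on the unit sphere of $\mathbb R^{m-1}$. Here $w$ is a positive probability vector, and $H$ is an $m\times(m-1)$ matrix of full column rank with $\mathbf 1^\top H=0$, small enough that the displayed probabilities are positive.

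We write $\Pr$ for probability over the $z_i$. The matrix $K$ is fixed before they are drawn. Let $\Delta$ be the largest number of positive entries in a row of $K$. For $s\ge2$, define $c_s=2/\Lambda_s$, where
$$\Lambda_s=\int_0^1\!\!\int_0^1\frac{da\,db}{s-1+a+b}=\log\frac{(s+1)^{s+1}(s-1)^{s-1}}{s^{2s}}. \tag{3}$$
The integral and Jensen's inequality give $1/s<\Lambda_s<1/(s-1)$, so $2s-2<c_s<2s$. For example, $c_2=2/\log(27/16)\approx3.82$ and $c_3\approx5.89$.

**Theorem 2 (Unordered outcome).** *Suppose that Assumptions 1–2 and Condition 3 hold. Fix $\varepsilon\in(0,1)$, and let $k\to\infty$ with $2\le s=k^{o(1)}$.*

*(a) If $|S_j|\le s$ for all $j$ and*
$$m\ge(1+\varepsilon)\,c_s\log(k\Delta),$$
*then the joint distributions are identified with probability tending to one.*

*(b) If $\Delta=k^{o(1)}$, at least $k^{1-o(1)}$ levels $j$ have $|S_j|\ge s$, and*
$$3\le m\le(1-\varepsilon)\,c_s\log k,$$
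*then they are identified with probability tending to zero.*

For instance, if every row and column of $K$ has $s$ positive entries, the threshold is $c_s\log k$ trials. It does not depend on the positions or sizes of those entries. Since $\Delta\le k$, part (a) also shows that $2(1+\varepsilon)c_s\log k$ trials suffice with no restriction on the rows.

The proof of (a) uses the coupling in (2). A competing kernel that adds mass to one column must remove it from a second, which must then take mass from a third. We show that above the threshold such a chain can neither continue for long nor close up. Below the threshold, we construct an exactly balanced exchange among many columns.

The next result shows that treating the columns separately cannot reach this threshold.

**Proposition 2 (Separate recovery needs more trials).** *Fix $s\ge2$. Put $c_2'=2/\log(4/3)\approx6.95$, and $c_s'=2/\log(1+1/s)$ for $s\ge3$. Then $c_s'>c_s$. Under the hypotheses of Theorem 2(b) with $c_s'$ in place of $c_s$, with probability tending to one there is a level $j$ for which $Pv=Q_{\cdot j}$ has more than one nonnegative solution.*

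## 4. Estimation

Consider a categorical outcome with $m$, $k$ and $P$ fixed. Let $\hat P$ and $\hat Q$ contain the arm-specific sample frequencies. When $m<k$, ordinary least squares has no unique solution. We use its constrained version, which is classical for aggregate Markov data (Lee, Judge and Zellner, 1970):
$$\hat K\in\operatorname*{arg\,min}_{K'\ge0,\ K'\mathbf 1=\mathbf 1}\|\hat PK'-\hat Q\|,$$
where $\|\cdot\|$ is the Frobenius norm. As in nonnegative least squares (Slawski and Hein, 2013), the constraints take the place of a sparsity penalty.

**Theorem 3.** *Suppose that Assumptions 1–2 hold. Let $K_0$ be any transition matrix that would be identified under $P$. There is a constant $C$, depending only on $P$ and the support of $K_0$, such that*
$$\|\hat K-K_0\|\le C\big(\|K-K_0\|+\|\hat P-P\|+\|\hat Q-Q\|\big).$$

If $K$ is identified and every arm has size proportional to $n$, taking $K_0=K$ shows that $\hat P_{gi}\hat K_{ij}$ estimates $\mathbb P(Y^0=i,Y^1=j\mid G=g)$ with error $O_{\mathbb P}(n^{-1/2})$. If $K$ is only close to an identified matrix, the additional error is at most proportional to their distance.

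## 5. Conclusion

Under a common transition law, the number of outcome levels need not dictate the number of trials. When at most $s$ untreated values lead to each treated value, $2s$ trials suffice under ordered variation. Under random variation and sparse rows, the threshold is $c_s\log k$.

The constant $c_s$ is proved for the spherical model of Condition 3, and we do not claim it for other distributions. The constant in Theorem 3 can be large when the trials are similar. Confidence sets, and estimation for continuous outcomes, are not treated here.

# Supplementary Material

## S1. Technical Proofs

### S1.1. Proof of Lemma 1

Since $P$ has no zero column, identification means that $K$ is the only compatible matrix. If $K'$ is compatible, then $K'-K$ solves (2). Conversely, if $D$ solves (2), then $K+tD$ is compatible for small $t>0$.

The space $\{D:PD=0,\ D\mathbf 1=0\}$ has dimension $(k-\operatorname{rank}P)(k-1)$. Under identification, it meets the space of matrices supported on the support of $K$ only at zero. Hence
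$$\sum_j|S_j|\le k^2-(k-\operatorname{rank}P)(k-1)=k+(k-1)\operatorname{rank}P.\qquad\square$$

### S1.2. Proof of Theorem 1

The following lemma is a form of the Markov–Krein extremal property (Karlin and Studden, 1966). We prove it for an arbitrary Borel set $\mathcal Y$. We use Richter's theorem (1957): given a finite measure and finitely many integrable functions, some finitely supported nonnegative measure on the same space gives them the same integrals.

**Lemma S1.** *Under Condition 1, after possibly replacing $h$ by $-h$, the following holds. Let $\rho\ne\rho'$ be probability measures under which $h,f_1,\dots,f_r$ are integrable. Suppose that $\int f_g\,d\rho=\int f_g\,d\rho'$ for $g\le r$, and that $\rho$ is concentrated on a set $S$ with $\operatorname{ind}(S)\le r$. Then $\int h\,d\rho'>\int h\,d\rho$.*

*Proof.* By Condition 1(i), no nonzero signed measure with at most $r$ atoms annihilates $f_1,\dots,f_r$. One that does so with atoms $x_1>\cdots>x_{r+1}$ has weights
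$$\sigma(\{x_a\})=t(-1)^{a+1}\det\{f_g(x_b)\}_{g\le r,\ b\ne a},\qquad t\ne0.$$
These weights alternate in sign. Moreover, $\int h\,d\sigma$ is $t$ times the determinant of $h,f_1,\dots,f_r$ at these points. By Condition 1, we can choose the sign of $h$ once so that $\int h\,d\sigma$ always has the sign of $\sigma(\{x_1\})$.

If the negative atoms of such a $\sigma$ lie in $S$, then $\sigma(\{x_1\})>0$. Otherwise $x_1,x_3,\dots$ would lie in $S$, giving $\operatorname{ind}(S)\ge r+1$. Thus $\int h\,d\sigma>0$.

The set $S$ is finite. Apply Richter's theorem to the restriction of $\rho'$ to $\mathcal Y\setminus S$ and the functions $1,h,f_1,\dots,f_r$. This replaces $\rho'-\rho$ by a nonzero, finitely supported signed measure $\sigma_0$ with the same integrals and with negative atoms only in $S$.

Consider the signed measures on the support of $\sigma_0$ that agree weakly in sign with $\sigma_0$, annihilate $f_1,\dots,f_r$, and have the same total variation as $\sigma_0$. They form a polytope defined by sign constraints and $r+1$ linear equations. Every vertex has at most $r+1$ atoms, so it gives $h$ a positive integral. Since $\sigma_0$ is a convex combination of vertices, $\int h\,d\sigma_0>0$. $\square$

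*Proof of Theorem 1.* By Condition 1(i), $\bar f=r^{-1}\sum_{g\le r}f_g$ is positive everywhere. Replace $\lambda$ by $\bar f\lambda$, and divide $h$ and all the $f_g$ by $\bar f$. This preserves Condition 1 and makes $\lambda=r^{-1}\sum_{g\le r}P_g$.

Let $K'$ be compatible. The laws $\lambda(dx)K(x,dy)$ and $\lambda(dx)K'(x,dy)$ have the same second marginal $\nu=r^{-1}\sum_{g\le r}Q_g$. Disintegrate them as $\nu(dy)\rho_y(dx)$ and $\nu(dy)\rho'_y(dx)$.

For $g\le r$, both $\int f_g\,d\rho_y$ and $\int f_g\,d\rho'_y$ are versions of $dQ_g/d\nu$. For $\nu$-almost every $y$, these integrals therefore agree, $h$ is integrable under both measures, and $\rho_y(S_y)=1$. By Lemma S1, $\int h\,d(\rho'_y-\rho_y)\ge0$, with equality only when $\rho'_y=\rho_y$. But the first marginals also agree, so
$$\int\nu(dy)\int h\,d(\rho'_y-\rho_y)=\int h\,d\lambda-\int h\,d\lambda=0.$$
Thus $\rho'_y=\rho_y$ almost everywhere, and the two joint laws coincide. Multiplying by $f_g(x)$ proves the claim for every $g\le m$. $\square$

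### S1.3. Proof of Proposition 1

(a) Set $K_{ij}=1/(m+1)$ for $i,j\le m+1$, and $K_{ii}=1$ for $i>m+1$. Every $S_j$ has index at most $m+1\le r$. Choose $0\ne v\in\ker P$ supported on the first $m+1$ levels. The matrix with columns $v,-v,0,\dots,0$ solves (2).

(b) The vectors in $\ker P$ supported on the first $2s+1$ levels form a space of dimension at least two, so its unit sphere is connected. The vectors with more than $s$ positive entries, and those with more than $s$ negative entries, form disjoint open subsets exchanged by $v\mapsto-v$. They cannot cover the sphere. Hence some unit vector $v\in\ker P$ has positive and negative parts $v^+,v^-$ with at most $s$ nonzero entries each.

Let $v^+$ and $v^-$ be the first two columns of $K$. Put the remaining mass $1-|v_i|$ of each row in one of the other columns, using each at most $s$ times. This is possible because $(k-2)s\ge k$. Since $Pv^+=Pv^-$, exchanging the first two columns changes $K$ but not $PK$. $\square$

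### S1.4. Proof of Theorem 2(a)

Put $d=m-1$ and $x_i=(1,z_i)\in\mathbb R^{d+1}$. By Bayes' rule,
$$P_{gi}=\mathbb P(Y^0=i)\,(w+Hz_i)_g/\mathbb P(G=g).$$
The matrix $(w,H)$ is invertible. Rescale row $i$ of $D$ in Lemma 1 by $\mathbb P(Y^0=i)$. Identification then fails exactly when some $D\ne0$ satisfies
$$\sum_iD_{ij}x_i=0\ \text{ for all }j,\qquad\sum_jD_{ij}=0\ \text{ for all }i,\qquad D_{ij}\ge0\ \text{ for }i\notin S_j. \tag{S1}$$
Enlarging the sets $S_j$ can only add solutions.

We first bound the probability of one link in a chain of columns. The calculation is of the kind used for beta-prime polytopes (Kabluchko et al., 2020).

**Lemma S2.** *Let $V\subset\mathbb R^d$ be a subspace containing a unit vector $e$, with $p=\dim V^\perp\ge s-1$. Let $z_1,\dots,z_s$ be independent and uniform on the unit sphere. Let $v$ be the shortest vector in $V^\perp$ such that $\langle e+v,z_a\rangle=1$ for all $a<s$. Then $v$ exists almost surely, and*
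$$\Pr\{\langle e+v,z_s\rangle\ge1\}\le\exp\{-\Lambda_s(p-s+2)/2\}.$$

*Proof.* The stereographic image
$$y_a=\frac{z_a-\langle e,z_a\rangle e}{1-\langle e,z_a\rangle}$$
has density proportional to $(1+|y|^2)^{-(d-1)}$ on $e^\perp$. This is the law of a standard Gaussian vector in $e^\perp$ divided by an independent $\chi_{d-1}$ variable. We may therefore write the projection of $y_a$ on $V^\perp$ as $N_a/\xi_a$. Here $N_a$ is standard Gaussian in $V^\perp$, $\xi_a\sim\chi_{d-1}$, and all these variables are independent. For $v\in V^\perp$,
$$\langle e+v,z_a\rangle-1=(1-\langle e,z_a\rangle)\big(\langle v,N_a\rangle/\xi_a-1\big).$$

Thus $v$ is the shortest solution of $\langle v,N_a\rangle=\xi_a$ for $a<s$. It follows that $|v|^2=\xi^\top\Omega^{-1}\xi$, where $\xi=(\xi_a)_{a<s}$ and $\Omega$ is the almost surely invertible Gram matrix of $(N_a)_{a<s}$.

The law of $\Omega$ is invariant under orthogonal conjugation. Also, $1/(\Omega^{-1})_{11}$ is the squared distance of $N_1$ from the span of the other $s-2$ vectors. Hence $|v|^2=B_1/B_2$, with independent variables
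$$B_1=|\xi|^2\sim\chi^2_{(s-1)(d-1)},\qquad B_2\sim\chi^2_{p-s+2}.$$

Set $\gamma=(d-1)/2$, $\alpha=(s-1)\gamma$ and $\beta=(p-s+2)/2\le\gamma$. The Gaussian tail bound, the Laplace transform of $\xi_s^2$, and the moments of the beta distribution give
$$\Pr\{\langle v,N_s\rangle\ge\xi_s\}\le E\exp\Big(-\frac{\xi_s^2B_2}{2B_1}\Big)=E\Big(\frac{B_1}{B_1+B_2}\Big)^{\gamma}=\frac{\Gamma(\alpha+\gamma)\Gamma(\alpha+\beta)}{\Gamma(\alpha)\Gamma(\alpha+\beta+\gamma)}.$$
Since $(\log\Gamma)''(t)\ge1/t$, the negative logarithm of the last expression is at least
$$\int_0^\beta\!\!\int_0^\gamma\frac{db\,da}{\alpha+a+b}\ge\frac\beta\gamma\int_0^\gamma\!\!\int_0^\gamma\frac{db\,da}{\alpha+a+b}=\beta\Lambda_s.$$
The inequality holds because the inner integral decreases in $a$. $\square$

*Proof of Theorem 2(a).* Enlarge each $S_j$ to exactly $s$ elements, using elements of $\{j,\dots,j+s-1\}$ modulo $k$. Each level then belongs to at most $\Delta+s\le2s\Delta$ sets. Fix $L=\lceil2/\varepsilon\rceil$. Since $m\ge s\log k$, we have $Ls\le d$ for large $k$. Almost surely, any $d$ or fewer of the $z_i$ are linearly independent.

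**Step 1: a nonzero solution yields a chain.** Let $D\ne0$ solve (S1). Choose a nonzero column $j_1$ and any $i_1\in S_{j_1}$. Suppose that we have nonzero columns $j_1,\dots,j_t$ with disjoint sets $S_{j_1},\dots,S_{j_t}$, and levels $i_a\in S_{j_a}$. Put $W_0=\emptyset$ and
$$W_t=S_{j_1}\cup\cdots\cup S_{j_t},\qquad V_t=\operatorname{span}\{z_i:i\in W_{t-1}\cup\{i_t\}\}.$$
Let $u_t=z_{i_t}+v_t$, where $v_t$ is the shortest vector in $V_t^\perp$ for which $\langle u_t,z_i\rangle=1$ on $S_{j_t}\setminus\{i_t\}$. Then
$$\langle u_t,z_i\rangle=1\ \text{ on }S_{j_t},\qquad\langle u_t,z_i\rangle=\langle z_{i_t},z_i\rangle<1\ \text{ on }W_{t-1}. \tag{S2}$$

By (S1) and (S2),
$$\sum_{i\notin S_{j_t}}D_{ij_t}\big(\langle u_t,z_i\rangle-1\big)=0.$$
The coefficients $D_{ij_t}$ in this sum are nonnegative. They are not all zero, because the $z_i$ with $i\in S_{j_t}$ are linearly independent. Hence some $i_{t+1}\notin S_{j_t}$ satisfies $D_{i_{t+1}j_t}>0$ and
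$$\langle u_t,z_{i_{t+1}}\rangle\ge1. \tag{S3}$$
By (S2), $i_{t+1}\notin W_t$. Row $i_{t+1}$ sums to zero, so it has a negative entry in some column $j_{t+1}$. This column is nonzero, and $i_{t+1}\in S_{j_{t+1}}$.

Stop if $t=L$ or if $S_{j_{t+1}}$ meets $W_t$. Otherwise continue. We obtain a sequence $(i_1,j_1,\dots,i_t,j_t,i_{t+1})$ that satisfies (S3) at each step.

**Step 2: the probability of a fixed sequence.** The vectors $u_a$ depend only on the sequence and the $z_i$, not on $D$. At step $a$, condition on the $z_i$ with $i\in W_{a-1}\cup\{i_a\}$. These determine $V_a$ and all earlier events (S3). The $s$ points indexed by $(S_{j_a}\setminus\{i_a\})\cup\{i_{a+1}\}$ remain independent and uniform. Since $\dim V_a=(a-1)s+1$, Lemma S2 bounds the conditional probability of (S3) by
$$\exp\{-\Lambda_s(m-as)/2\}\le\exp\{-\Lambda_s(m-Ls)/2\}.$$

**Step 3: counting sequences.** Each pair $(i_a,j_a)$ has at most $ks$ choices. Using $s\Lambda_s\le2$, define and bound
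$$\vartheta=ks\exp\{-\Lambda_s(m-Ls)/2\}\le se^Lk^{-\varepsilon}/\Delta.$$
If $t=L$, the last level $i_{t+1}$ has at most $k$ choices. If $t<L$, it shares a set $S_j$ with an element of $W_t$, so it has at most $Ls\cdot2s\Delta\cdot s$ choices. For large $k$, we have $\vartheta\le1$ and therefore
$$\Pr(\text{identification fails})\le k\vartheta^L+2L^2s^3\Delta\vartheta\le k^{-1+o(1)}+k^{-\varepsilon+o(1)}\to0.\qquad\square$$

### S1.5. Proof of Theorem 2(b)

Choose an $s$-element subset of each $S_j$ with $|S_j|\ge s$. Each chosen subset meets at most $s\Delta$ of the chosen subsets, so greedy selection gives $N_0=k^{1-o(1)}$ disjoint ones. It suffices to solve (S1) using only these columns and subsets, which we again denote by $S_j$. Call $(z_i)_{i\in S_j}$ *block* $j$. Note that $2\le d\le2s\log k=k^{o(1)}$.

Put $\delta=\varepsilon/28$, $\tau=(s+1)^{-1/2}$ and $b_j=s^{-1}\sum_{i\in S_j}z_i$. Call block $j$ *short* if $|b_j|\le(1+\delta)\tau$, and let $q$ be the probability of this event. Let $Z$ be one coordinate of a uniform unit vector, and put $p=\Pr\{Z\ge(1+2\delta)\tau\}$.

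**Step 1: there are many short blocks.** The density of $Z$ is $(1-t^2)^{(d-3)/2}$ divided by a constant that is at most $\pi$. For an interval $J\subseteq[-t,t]\subset(-1,1)$, it follows that
$$\Pr(Z\in J)\ge\pi^{-1}|J|(1-t^2)^{d/2}. \tag{S4}$$
Since $(1+3\delta)^2\le1+7\delta$ and $\Lambda_s\ge1/s$,
$$1-(1+3\delta)^2\tau^2\ge\frac{s}{s+1}\Big(1-\frac{7\delta}s\Big)\ge\frac s{s+1}e^{-14\delta\Lambda_s}.$$
Applying (S4) to $[(1+2\delta)\tau,(1+3\delta)\tau]$ gives
$$p\ge\frac{\delta\tau}{\pi}\Big(\frac s{s+1}e^{-14\delta\Lambda_s}\Big)^{d/2}. \tag{S5}$$

To bound $q$, label the points of one block $z_1,\dots,z_s$ and let $\sigma_a=z_1+\cdots+z_a$. The variables $t_a=\langle z_{a+1},\sigma_a/|\sigma_a|\rangle$ are independent copies of $Z$, and
$$|\sigma_{a+1}|^2=|\sigma_a|^2+1+2|\sigma_a|t_a.$$
Set $\rho=-1/(s^2-1)$ and $t_a^*=\rho\sqrt{a/\{1+(a-1)\rho\}}$. If $t_a=t_a^*$ for every $a<s$, induction gives $|\sigma_a|^2=a\{1+(a-1)\rho\}$, and so $|\sigma_s|/s=\tau$. Moreover,
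$$R:=\prod_{a<s}\{1-(t_a^*)^2\}=\prod_{a<s}\frac{(1-\rho)(1+a\rho)}{1+(a-1)\rho}=\frac s{s+1}\Big(\frac{s^2}{s^2-1}\Big)^{s-1}.$$
In particular,
$$\frac s{s+1}<R<1,\qquad R\,\frac s{s+1}=e^{-\Lambda_s}. \tag{S6}$$

By continuity, there is $\eta=\eta(s,\delta)>0$ such that the block is short whenever $t_a\in[t_a^*,t_a^*+\eta]\subseteq[t_a^*,0]$ for all $a<s$. By (S4), $q\ge(\eta/\pi)^{s-1}R^{d/2}$. We use this for the finitely many $s<1/\delta$. For $s\ge1/\delta$, Markov's inequality and $E|b_j|^2=1/s$ give $q\ge\delta/(1+\delta)$. Thus, for every $s$,
$$q\ge\kappa R^{d/2}, \tag{S7}$$
where $\kappa>0$ depends only on $\delta$.

Combining (S5)–(S7) with $\Lambda_sd/2\le(1-\varepsilon)\log k$ yields
$$N_0qp\ge k^{1-(1+\varepsilon/2)(1-\varepsilon)-o(1)}\ge k^{\varepsilon/2-o(1)}.$$
The number $N$ of short blocks is binomial with mean $N_0q\to\infty$. Hence $Np\ge k^{\varepsilon/3}$ with probability tending to one.

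Condition on the set $T$ of short blocks, and suppose that this inequality holds. The blocks in $T$ remain independent, and each has a rotation-invariant law. Each of their points is therefore uniform, and $\omega_j=b_j/|b_j|$ is uniform and independent of $|b_j|$. Let $U=\bigcup_{j\in T}S_j$, so that $|U|=sN$.

**Step 2: an approximately balanced exchange.** Let $\mu=E\{Z\mid Z\ge(1+2\delta)\tau\}$. For $i\in U$ and $j\in T$, define
$$a_{ij}=1-\frac{|b_j|}\mu+\frac{|b_j|}{\mu p}\,\mathbb I\{\langle z_i,\omega_j\rangle\ge(1+2\delta)\tau\}.$$
Since $|b_j|/\mu\le(1+\delta)/(1+2\delta)$, we have $\delta/2\le a_{ij}\le1/p$. For $i\notin S_j$, rotation invariance gives
$$E(a_{ij}\mid\text{block containing }i)=1,\qquad E(a_{ij}x_i\mid\text{block }j)=(1,b_j).$$
Define the row and column errors
$$\varphi_i=\frac1N\sum_{j\in T}a_{ij}-1,\qquad e_j=\frac1{sN}\sum_{i\in U}a_{ij}x_i-(1,b_j).$$

Each $\varphi_i$, and each coordinate of $e_j$, is an average of $N$ block contributions bounded by $2/p$ in absolute value. Condition on its own block. The other $N-1$ contributions are then independent and centered, with variance at most $1/p$ because $a_{ij}^2\le a_{ij}/p$. Bernstein's inequality bounds the probability that the error exceeds $t+2/(Np)$ in absolute value by $2\exp(-cNpt^2)$, for $0<t\le1$ and an absolute constant $c>0$.

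Take $t=k^{-\varepsilon/9}$ and a union bound over at most $k(d+2)$ quantities. With probability tending to one,
$$\max_i|\varphi_i|\le2k^{-\varepsilon/9},\qquad\max_j|e_j|\le2\sqrt{d+1}\,k^{-\varepsilon/9}. \tag{S8}$$

The matrix $\Sigma=(sN)^{-1}\sum_{i\in U}x_ix_i^\top$ has mean $\operatorname{diag}(1,I_d/d)$. By Hoeffding's inequality over blocks, all its entries are within $k^{-\varepsilon/9}$ of their means with probability tending to one. Since $d=k^{o(1)}$, its smallest eigenvalue is then at least $1/(2d)$.

**Step 3: exact balance.** The definitions give
$$\bar e:=\frac1N\sum_{j\in T}e_j=\frac1{sN}\sum_{i\in U}\varphi_ix_i.$$
Put
$$\tilde a_{ij}=a_{ij}-\varphi_i-x_i^\top\Sigma^{-1}(e_j-\bar e).$$
Then $\sum_{j\in T}\tilde a_{ij}=N$, and
$$\frac1{sN}\sum_{i\in U}\tilde a_{ij}x_i=(1,b_j)+e_j-\bar e-(e_j-\bar e)=(1,b_j).$$
By (S8), $\max|\tilde a_{ij}-a_{ij}|=O(d^{3/2}k^{-\varepsilon/9})\to0$. Thus all $\tilde a_{ij}$ are positive for large $k$.

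Set $D_{ij}=\tilde a_{ij}-N\,\mathbb I(i\in S_j)$ on $U\times T$, and $D_{ij}=0$ elsewhere. This matrix solves (S1), and it is nonzero because $N\ge2$. $\square$

### S1.6. Proof of Proposition 2

By (S6), $\Lambda_s>\log(1+1/s)$, which gives $c_s'>c_s$ for every $s\ge2$.

Use the notation of Section S1.5, with $\delta$ sufficiently small in terms of $s$ and $\varepsilon$. For $s\ge3$, (S5)–(S7) show that both $N_0q$ and $N_0p$ are at least $k^{\varepsilon/2}$ for large $k$. For $s=2$, take instead $\tau=1/2$ and $t_1^*=-1/2$. Then (S4) bounds $q$ and $p$ below by positive constants times $\{1-(1+3\delta)^2/4\}^{d/2}$, and the same conclusion follows.

Split the $N_0$ blocks into two halves. With probability tending to one, the first half contains a short block $j$. Let $U$ be the union of the sets in the second half. Its points are independent of block $j$, mutually independent and uniform.

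Define $a_{ij}$, $e_j$ and $\Sigma$ by averaging over this $U$. The bounds of Step 2 show that, with probability tending to one, the weights $\tilde a_i=a_{ij}-x_i^\top\Sigma^{-1}e_j$ are positive. They satisfy
$$\frac1{|U|}\sum_{i\in U}\tilde a_ix_i=\frac1s\sum_{i\in S_j}x_i.$$
Undoing the row scaling used in (S1) gives a nonzero vector in $\ker P$ that is negative only on $S_j$. Adding a small multiple of it to $K_{\cdot j}$ gives a second nonnegative solution. $\square$

### S1.7. Proof of Theorem 3

Let $\mathcal C$ be the closed cone of matrices $D$ with $D\mathbf 1=0$ that are nonnegative wherever $K_0$ vanishes. By Lemma 1, $PD\ne0$ for every nonzero $D\in\mathcal C$. Compactness gives $c>0$ such that $\|PD\|\ge c\|D\|$ on $\mathcal C$.

Put $\eta=\sqrt k\,\|\hat P-P\|+\|\hat Q-Q\|$. Every transition matrix has Frobenius norm at most $\sqrt k$. By the definition of $\hat K$ and the identity $Q=PK$,
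$$\|P\hat K-Q\|\le\|\hat P\hat K-\hat Q\|+\eta\le\|\hat PK-\hat Q\|+\eta\le2\eta.$$
Since $\hat K-K_0\in\mathcal C$,
$$c\|\hat K-K_0\|\le\|P(\hat K-K_0)\|\le2\eta+\|P\|\,\|K-K_0\|.\qquad\square$$
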